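# Strong convergence for equilibrium and fixed point problems with vanishing resolvent parameters: two regimes and a gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Du proved that a viscosity iteration converges strongly to a common solution of finitely many monotone equilibrium problems and of the fixed point problem for a nonexpansive mapping $S$. They assumed that a common solution exists and that the resolvent parameters $r_n$ vary slowly and stay away from zero. We study the same iteration for arbitrary $r_n>0$, with weights satisfying $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Their conclusion holds whenever $\alpha_n/r_n^2\to0$. If instead $r_n/\alpha_n$ has a finite limit in an averaged sense, the iteration converges strongly as soon as $S$ has a fixed point, even without a common solution, and we identify the limit. We give necessary and sufficient conditions on $\{r_n\}$ for convergence on each of three classes: solvable problems with $S$ demicompact (which includes finite dimensions), solvable problems with demipositive bifunctions (which includes convex minimization), and all problems in which $S$ has a fixed point. For $\alpha_n=(n+1)^{-a}$, $0<a\le1$, and $r_n=(n+1)^{-b}$, the iteration converges for all solvable problems in all Hilbert spaces if and only if $b<a/2$ or $b\ge a$.

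**Mathematics Subject Classification:** 47H09, 47H10, 47J25.

**Keywords:** strong convergence, viscosity iteration, equilibrium problem, fixed point problem, necessary and sufficient control conditions

## 1 Introduction and preliminaries

In what follows, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. We write $F(S)$ for the fixed point set of a mapping $S$ and $P_C$ for the metric projection onto a closed convex set $C$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence.

For a bifunction $f:K\times K\to\mathbb R$, put
$$EP(f)=\{x\in K: f(x,y)\ge0\ \text{ for all } y\in K\}.$$
All bifunctions below satisfy the usual conditions, for $x,y,z\in K$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Where stated, we also assume the following version of Bruck's demipositivity [2]:

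- (A5) if $p\in EP(f)$, $u_l\in K$, $u_l\rightharpoonup w$ and $f(u_l,p)\to0$, then $w\in EP(f)$.

Fix $k\in\mathbb N$ and $\lambda\in(0,1)$. A *problem* consists of $H$, $K$, bifunctions $f_1,\dots,f_k$, a nonexpansive mapping $S:K\to K$, a $\rho$-contraction $g:K\to K$ with $\rho\in(0,1)$, and a point $x_1\in K$. It is *solvable* if
$$\Omega=F(S)\cap\bigcap_{i=1}^kEP(f_i)\ne\emptyset .$$
Let $T^i_r$ be the resolvent of $f_i$ (Lemma 1.2). For $\alpha_n\in(0,1)$ and $r_n>0$, He and Du [1] introduced the iteration
$$
\begin{cases}
u_n^i=T^i_{r_n}x_n,\qquad z_n=\frac1k(u_n^1+\dots+u_n^k),\\
y_n=(1-\lambda)x_n+\lambda Sz_n,\\
x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)y_n .
\end{cases}\tag{1.1}
$$
Their Theorem 2.1 states that, for a solvable problem, $\{x_n\}$ and $\{u_n^i\}$ converge strongly to the point $c=P_\Omega g(c)$, provided that

- (D1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (D2) $\liminf r_n>0$ and $r_{n+1}-r_n\to0$.

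The second half of (D2) is now known to be unnecessary in schemes of this type. For one resolvent see Wang and Cui [3] and Aoyama and Toyoda [4], and for the standard technique see Maingé [5]. The theorems in [3, 4] keep a positive lower bound on $r_n$, as does the recent strong convergence theorem of Firmino and Leuştean [6].

Vanishing parameters have been studied for other methods. For the proximal point algorithm, Brézis and Lions [7] obtained weak convergence from $\sum r_n^2=\infty$ in general, and from $\sum r_n=\infty$ for subdifferentials. Cominetti, Peypouquet and Sorin [8] treated anchored flows of one operator. Passty [9] showed that splitting with vanishing steps leads, in the ergodic sense, to zeros of a sum. Problems over implicitly given sets were solved by Yamada [10] for Lipschitz, strongly monotone operators, and by Attouch, Czarnecki and Peypouquet [11] under qualification and summability conditions.

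Here we ask which sequences $\{r_n\}$ make (1.1) converge, and what the limit is. **Condition (D1) is assumed from now on.** It cannot be omitted from the theorem of He and Du (Remark 4.2).

The answer uses sums over windows, a device familiar from stochastic approximation [12]. A *block* is a finite set $J$ of consecutive positive integers. For a sequence $b=\{b_n\}$ and a finite set $J$, write $b(J)=\sum_{j\in J}b_j$. A sequence of blocks $\{J_l\}$ is *admissible* if $\min J_l\to\infty$ and $\sup_l\alpha(J_l)<\infty$.

Let $W(n,\delta)$ be the shortest block starting at $n$ with $\alpha(W(n,\delta))\ge\delta$. A nonnegative sequence $b$ has *density* $\gamma\in[0,\infty]$ if
$$\lim_{n\to\infty}b(W(n,\delta))=\gamma\delta\qquad\text{for every }\delta>0 .$$
This holds in particular if $b_n/\alpha_n\to\gamma$.

We need four lemmas.

**Lemma 1.1** [13]. *Let $S:K\to K$ be nonexpansive. Then $F(S)$ is closed and convex. If $p_l\rightharpoonup p$ in $K$ and $p_l-Sp_l\to0$, then $p\in F(S)$.*

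**Lemma 1.2** [14, 15]. *Let $f$ satisfy (A1)–(A4). For $r>0$ and $x\in H$ there is a unique $u=T_rx\in K$ such that*
$$rf(u,y)+\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in K.$$
*The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(f)$ is closed and convex. Moreover, if $w\in K$ and $f(y,w)\le0$ for all $y\in K$, then $w\in EP(f)$.*

**Lemma 1.3.** *Let $b_n\ge0$.*

*(a) The sequence $b$ has finite density $\gamma$ if and only if $b(J_l)-\gamma\alpha(J_l)\to0$ for every admissible $\{J_l\}$. In that case $b_n\to0$.*

*(b) It has density $\infty$ if and only if $\alpha(J_l)\to0$ for every admissible $\{J_l\}$ with $\sup_l b(J_l)<\infty$.*

**Proof.** For the "if" parts, take $J_l=W(n_l,\delta)$ with $n_l\to\infty$, and note that $\alpha(J_l)\to\delta$. For the converses, pass to a subsequence with $\alpha(J_l)\to\delta$. For large $l$, the block $J_l$ is contained in $W(\min J_l,\delta'')$ if $\delta''>\delta$, and contains $W(\min J_l,\delta')$ if $0<\delta'<\delta$. Both claims follow. Blocks with one element give $b_n\to0$ in (a). □

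**Lemma 1.4.** *Let $\kappa\in(0,1]$, $V_n\ge0$ and $V_{n+1}\le(1-\kappa\alpha_n)V_n+e_n$, where $e_n\in\mathbb R$. If $\limsup e(J_l)<\infty$ for every admissible $\{J_l\}$, then $\{V_n\}$ is bounded. If $\limsup e(J_l)\le0$ for every such sequence, then $V_n\to0$.*

**Proof.** Partition $\mathbb N$ into consecutive blocks $W(n_l,1)$. Let $\varepsilon_l$ be the largest of $0$ and the sums $e(J)$ over blocks $J\subset W(n_l,1)$. Then $\{\varepsilon_l\}$ is bounded in the first case and tends to $0$ in the second.

For $n_l<m\le n_{l+1}$,
$$V_m\le V_{n_l}\prod_{j=n_l}^{m-1}(1-\kappa\alpha_j)+\sum_{j=n_l}^{m-1}\pi_je_j,\qquad \pi_j=\prod_{i=j+1}^{m-1}(1-\kappa\alpha_i).$$
The numbers $\pi_j\in[0,1]$ increase with $j$, so summation by parts bounds the last sum by $\varepsilon_l$. Hence $V_m\le V_{n_l}+\varepsilon_l$ and $V_{n_{l+1}}\le \exp(-\kappa)V_{n_l}+\varepsilon_l$. These inequalities give both assertions. □

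## 2 Main results and their applications

Put $s_n=\min\{1,r_n\}$ and
$$\Lambda_1=\text{the density of }\{s_n\},\qquad \Lambda_2=\text{the density of }\{s_n^2\}.$$
A statement such as $\Lambda_1<\infty$ includes the assertion that the density exists. Two elementary problems show why both quantities occur.

**Example A.** For $b_n>0$, define
$$t_1=1,\qquad t_{n+1}=\alpha_n+(1-\alpha_n)\Big(1-\frac{\lambda b_n}{1+b_n}\Big)t_n. \tag{2.1}$$

(1) Let $K=H=\mathbb R$, $f_i(x,y)=(y^2-x^2)/2$, $S=I$, $g\equiv1$ and $x_1=1$. Then $\Omega=\{0\}$ and $T_r^ix=x/(1+r)$. Hence $x_n=t_n$ with $b_n=r_n$.

(2) Let $K=H=\mathbb R^2$ and $f_i(x,y)=\langle Rx,y-x\rangle$, where $R$ is the rotation by $\pi/2$. Let $S(\xi,\eta)=(\xi,0)$, $g\equiv(1,0)$ and $x_1=(1,0)$. Then $\Omega=\{0\}$ and $T_r^i=(I-rR)/(1+r^2)$. Hence $x_n=(t_n,0)$ with $b_n=r_n^2$.

**Theorem 2.1.** *Assume (D1), and let $\{x_n\}$ and $\{u_n^i\}$ be generated by (1.1) for a problem in an arbitrary real Hilbert space.*

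*(I) Suppose that $\Omega\ne\emptyset$ and that one of the following holds:*

- *(a) $\alpha_n/r_n^2\to0$;*
- *(b) $\Lambda_2=\infty$ and $S$ is demicompact, meaning that every bounded sequence $\{p_l\}\subset K$ with $p_l-Sp_l\to0$ has a strongly convergent subsequence;*
- *(c) $\Lambda_1=\infty$ and every $f_i$ satisfies (A5).*

*Then $\{x_n\}$ and all $\{u_n^i\}$ converge strongly to the unique point $c=P_\Omega g(c)$.*

*(II) Suppose that $F(S)\ne\emptyset$ and $\Lambda_1=\gamma<\infty$. The set $\Omega$ may be empty. Put $\bar f=\frac1k\sum_if_i$. Then $\{x_n\}$ and all $\{u_n^i\}$ converge strongly to the unique $c_\gamma\in F(S)$ such that*
$$\lambda\gamma\,\bar f(c_\gamma,y)+\langle c_\gamma-g(c_\gamma),y-c_\gamma\rangle\ge0\qquad\text{for all }y\in F(S). \tag{2.2}$$

Conditions (D1) and (D2) imply (a), so Theorem 2.1 contains the theorem of He and Du. Conditions (b) and (c) admit very irregular parameters. For instance, let $\alpha_n=1/(n+1)$, let $r_n=1$ when $n$ is a square, and let $r_n=2^{-n}$ otherwise. Then $\Lambda_1=\Lambda_2=\infty$.

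The density conditions are exact, with no regularity assumed on the sequences.

**Theorem 2.2.** *Fix $k$, $\lambda$, a sequence $\{\alpha_n\}$ satisfying (D1), and any sequence $\{r_n\}\subset(0,\infty)$.*

*(i) The sequence $\{x_n\}$ converges strongly for every solvable problem with $S$ demicompact if and only if $\Lambda_2=\infty$ or $\Lambda_1<\infty$. It converges strongly to a point of $\Omega$ for every such problem if and only if $\Lambda_2=\infty$.*

*(ii) It converges strongly for every solvable problem satisfying (A5) if and only if $\Lambda_1$ exists in $[0,\infty]$. It converges strongly to a point of $\Omega$ for every such problem if and only if $\Lambda_1=\infty$.*

*(iii) It converges strongly for every problem with $F(S)\ne\emptyset$ if and only if $\Lambda_1<\infty$.*

*Whenever one of these conditions fails, there is a counterexample with $\dim H\le2$.*

Suppose that $\alpha_n/r_n^2$ has a limit in $[0,\infty]$. Then $\alpha_n/s_n^2=\max\{\alpha_n,\alpha_n/r_n^2\}$ has the same limit, and $\Lambda_2$ is its reciprocal. Thus $\Lambda_2=\infty$ is equivalent to (a), and we obtain two corollaries that need neither demicompactness nor (A5).

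**Corollary 2.1.** *Assume (D1), and suppose that $\lim\alpha_n/r_n^2$ exists in $[0,\infty]$. The conclusion of He and Du holds for all solvable problems if and only if this limit is $0$. The sequence $\{x_n\}$ converges strongly for all solvable problems if and only if this limit is $0$ or $\Lambda_1<\infty$.*

**Corollary 2.2.** *Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and let $r_n=(n+1)^{-b}$ with $b\in\mathbb R$. Then (1.1) behaves as follows.*

| Range | Behaviour of $\{x_n\}$ |
|---|---|
| $b<a/2$ | converges strongly to $c=P_\Omega g(c)$ whenever $\Omega\neq\emptyset$ |
| $a/2\le b<a$ | diverges for some solvable problem in the plane |
| $b=a$ | converges strongly to $c_1$ whenever $F(S)\ne\emptyset$ |
| $b>a$ | converges strongly to $c_0=P_{F(S)}g(c_0)$ whenever $F(S)\ne\emptyset$ |

**Application (I): convex minimization.** Let $h_i:K\to\mathbb R$ be convex and lower semicontinuous, and let $f_i(x,y)=h_i(y)-h_i(x)$. Weak lower semicontinuity gives (A5). Hence, if the $h_i$ have a common minimizer in $F(S)$, the iteration finds one whenever $\Lambda_1=\infty$. By Example A(1) and Lemma 2.1 below, this condition cannot be weakened.

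Now assume only $F(S)\ne\emptyset$, and take $g\equiv q\in K$ and $r_n=k\alpha_n/\lambda$. By Theorem 2.1(II), $\{x_n\}$ converges strongly to the solution of
$$\min_{x\in F(S)}\ \sum_{i=1}^kh_i(x)+\tfrac12\|x-q\|^2 .$$
This requires no constraint qualification and no error bound for $S$. The $h_i$ need not have subgradients at the solution.

**Application (II): variational inequalities and common fixed points.** Let $f(x,y)=\langle Ax,y-x\rangle$, where $A:K\to H$ is inverse strongly monotone. An example is $A=I-U$ with $U$ nonexpansive. Then (A5) holds. Indeed, in the situation of (A5), both terms of
$$-f(u_l,p)=\langle Au_l-Ap,u_l-p\rangle+\langle Ap,u_l-p\rangle$$
are nonnegative, so $Au_l\to Ap$. For $y\in K$, monotonicity gives
$$\langle Ay,y-w\rangle\ge\lim_l\langle Au_l,y-u_l\rangle=\langle Ap,y-p\rangle\ge0,$$
and Lemma 1.2 yields $w\in EP(f)$. So (D2) can be replaced by $\Lambda_1=\infty$ for solvable systems of such inequalities.

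The next lemma is used for the necessity statements.

**Lemma 2.1.** *If the sequence (2.1) converges to $t$, then $\{\min(1,b_n)\}$ has density $(1-t)/(\lambda t)$, understood as $\infty$ when $t=0$.*

**Proof.** We have $0<t_n\le1$ and
$$t_{n+1}-t_n=\alpha_n(1-t_n)-\phi_nt_n,\qquad \phi_n=\frac{\lambda(1-\alpha_n)b_n}{1+b_n}\le\min(1,b_n).$$
Summing over an admissible sequence of blocks gives
$$\sum_{j\in J_l}\phi_jt_j-(1-t)\alpha(J_l)\to0 .$$
If $t=0$, the criterion of Lemma 1.3(b) follows. If $t>0$, the recursion gives $\phi_n\to0$. Then $b_n\to0$ and $\phi_nt_n=\lambda tb_n(1+o(1))$. Hence $b(J_l)$ is bounded and $\lambda t\,b(J_l)-(1-t)\alpha(J_l)\to0$. Apply Lemma 1.3(a). □

## 3 Proofs of Theorems 2.1 and 2.2

### Proof of Theorem 2.1

In case (I), the point $c$ exists and is unique by Banach's contraction principle. In case (II), let $T$ be the resolvent of order $1$ of the restriction of $\lambda\gamma\bar f$ to $F(S)\times F(S)$. Then (2.2) says that $c_\gamma=Tg(c_\gamma)$, so the same principle applies. We write $c=c_\gamma$ in this case. By Lemma 1.3(a), in case (II) we have
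$$r_n\to0,\qquad r(J_l)-\gamma\alpha(J_l)\to0\quad\text{for every admissible }\{J_l\}. \tag{3.1}$$
Put $\kappa=1-\rho$ and $\mu=\lambda(1-\lambda)$. The letter $M$ denotes constants independent of the running indices.

**Step 1: An estimate at every fixed point of $S$.**

For $p\in F(S)$, set
$$D_n=\|x_n-Sz_n\|^2+\frac1k\sum_i\|u_n^i-x_n\|^2,\qquad G_n(p)=-\frac1k\sum_if_i(u_n^i,p).$$
Then $\|y_n-x_n\|\le\sqrt{D_n}$ and $\|x_n-Sx_n\|\le2\sqrt{D_n}$. The definition of the resolvent gives
$$\|u_n^i-p\|^2\le\|x_n-p\|^2-\|u_n^i-x_n\|^2+2r_nf_i(u_n^i,p).$$
We also have $\|Sz_n-p\|^2\le\frac1k\sum_i\|u_n^i-p\|^2$ and
$$\|y_n-p\|^2=(1-\lambda)\|x_n-p\|^2+\lambda\|Sz_n-p\|^2-\mu\|x_n-Sz_n\|^2 .$$
Therefore
$$\|y_n-p\|^2\le\|x_n-p\|^2-\mu D_n-2\lambda r_nG_n(p). \tag{3.2}$$

By (A4), each $f_i(p,\cdot)$ has a continuous affine minorant. Together with (A2), this gives a constant $L=L(p)\geq 0$ such that
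$$G_n(p)\ge\frac1k\sum_if_i(p,u_n^i)\ge-L\big(1+\|x_n-p\|+\sqrt{D_n}\big). \tag{3.3}$$
If $p\in\Omega$, each term $-f_i(u_n^i,p)$ is nonnegative.

**Step 2: The sequences in (1.1) are bounded.**

Consider the convex function $N(x)=(1+\|x-c\|^2)^{1/2}$. In case (II), (3.2), (3.3) and $\mu\le1/4$ yield
$$N(y_n)^2\le N(x_n)^2+4Lr_nN(x_n)+L^2r_n^2/\mu\le\big(N(x_n)+Lr_n/\sqrt\mu\big)^2 .$$
In case (I) this holds with $L=0$. Since $N(g(x))\le\rho N(x)+1+\|g(c)-c\|$, we obtain
$$N(x_{n+1})\le(1-\kappa\alpha_n)N(x_n)+\alpha_n(1+\|g(c)-c\|)+Lr_n/\sqrt\mu .$$
Lemma 1.4, with (3.1) in case (II), shows that $\{x_n\}$ is bounded.

Next, (3.2) gives $\mu D_n\le M(1+\sqrt{D_n})$ in both cases. So $\{D_n\}$ is bounded, and hence so are the other sequences.

**Step 3: Estimates on blocks.**

Since $x_{n+1}-y_n=\alpha_n(g(x_n)-y_n)$, boundedness and (3.2) give, for $p\in F(S)$,
$$\Delta_n(p):=\|x_{n+1}-p\|^2-\|x_n-p\|^2\le M_p\alpha_n-\mu D_n-2\lambda r_nG_n(p). \tag{3.4}$$
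By (3.3), $G_n(p)$ is bounded below. After enlarging $M_p$, we therefore have
$$\Delta_n(p)\le M_p(\alpha_n+s_n)\quad(p\in F(S)),\qquad \Delta_n(p)\le M_p\alpha_n\quad(p\in\Omega). \tag{3.5}$$
For $r_n>1$ the first inequality follows from boundedness alone.

Let $\{J_l\}$ be admissible. Summing (3.4) with $p=c$, we get
$$\sup_lD(J_l)<\infty\ \text{ in both cases},\qquad \sup_l\sum_{j\in J_l}r_jG_j(c)<\infty\ \text{ in case (I)}. \tag{3.6}$$
The sums of $\Delta_j(p)$ over blocks telescope and are bounded, and $|\Delta|=2\Delta^+-\Delta$. Hence (3.5) implies
$$\sup_l\sum_{j\in J_l}|\Delta_j(p)|<\infty \tag{3.7}$$
for $p\in\Omega$ in case (I), and for $p\in F(S)$ in case (II).

**Step 4: Locating weak limits of averages.**

Let $C$ be nonempty, closed and convex. Call a sequence $\theta_n\ge0$ a *gauge for $C$* if, for any indices $j_l$, the relations $\theta_{j_l}\to0$ and $x_{j_l}\rightharpoonup x$ imply $x\in C$.

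Let $\theta$ be a gauge for $C$, and let $\beta^l$ be finitely supported probability vectors. We claim that
$$\sum_j\beta^l_j\theta_j\to0\quad\text{and}\quad\sum_j\beta_j^lx_j\rightharpoonup w\qquad\Longrightarrow\qquad w\in C. \tag{3.8}$$
Put $\tilde w=P_Cw$ and fix $\varepsilon>0$. There is $M$ such that
$$\langle w-\tilde w,x_j-\tilde w\rangle\le\varepsilon+M\theta_j\quad\text{for all }j.$$
Otherwise, boundedness would produce indices with $\theta_{j_l}\to0$ and a weak cluster point $x\in C$ with $\langle w-\tilde w,x-\tilde w\rangle\ge\varepsilon$, which is impossible. Averaging gives $\|w-\tilde w\|^2\le\varepsilon$, and (3.8) follows.

We use three gauges.

- $D_n$ is a gauge for $F(S)$, by Lemma 1.1.
- In case (I), $D_n/s_n^2$ is a gauge for $\Omega$. Indeed, along the indices in question, $x\in F(S)$, $u_j^i\rightharpoonup x$, and $f_i(y,u_j^i)\le\langle y-u_j^i,u_j^i-x_j\rangle/r_j\to0$ for each $y\in K$. Now use (A4) and Lemma 1.2.
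- In case (I)(c), $D_n+G_n(c)$ is a gauge for $\Omega$, by Lemma 1.1 and (A5).

**Step 5: Reduction to an inequality on blocks.**

Put $V_n=\|x_n-c\|^2$ and $v=g(c)-c$. We have
$$\langle g(x_n)-y_n,y_n-c\rangle\le-\kappa V_n+\langle v,x_n-c\rangle+M\sqrt{D_n}.$$
Expand $V_{n+1}=\|y_n-c+\alpha_n(g(x_n)-y_n)\|^2$, apply (3.2), and use $2M\alpha_n\sqrt{D_n}-\mu D_n\le M^2\alpha_n^2/\mu$. This gives
$$V_{n+1}\le(1-\kappa\alpha_n)V_n+2E_n+M\alpha_n^2,\qquad E_n=\alpha_n\langle v,x_n-c\rangle-\lambda r_nG_n(c).$$
It is enough to show that
$$\limsup_lE(J_l)\le0\quad\text{for every admissible }\{J_l\}. \tag{3.9}$$
Indeed, $\sum_{j\in J_l}\alpha_j^2\to0$, so Lemma 1.4 then gives $x_n\to c$. Since $\liminf r_nG_n(c)\ge0$ in both cases, (3.4) gives $D_n\to0$, and thus $u_n^i\to c$.

To prove (3.9), pass to a subsequence that realizes the upper limit and satisfies $\alpha(J_l)\to\delta$. If $\delta=0$, then (3.9) follows from $G_n(c)\ge0$ in case (I), and from (3.1) and (3.3) in case (II).

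Let $\delta>0$, and put $\beta_j=\alpha_j/\alpha(J_l)$ for $j\in J_l$, suppressing the index $l$. After passing to a further subsequence,
$$\sum_{j\in J_l}\beta_jx_j\rightharpoonup w .$$
Since $\max_j\beta_j\to0$, (3.6) gives $\sum\beta_jD_j\to0$. Hence $w\in F(S)$ by (3.8).

**Step 6: Proof of (3.9) in case (I).**

Here $\limsup E(J_l)\le\delta\langle v,w-c\rangle$. Since $c=P_\Omega g(c)$, it suffices to prove that $w\in\Omega$.

*Under (a)* we have $\alpha_n/s_n^2\to0$. By (3.6), $\sum\beta_jD_j/s_j^2\to0$, and (3.8) applies.

*Under (b)*, fix $\varepsilon>0$. For large $n$, choose a block $I_n$ ending at $n-1$ with $\varepsilon\le\alpha(I_n)\le2\varepsilon$. These blocks form an admissible sequence. Thus $D(I_n)$ is bounded, while $\sum_{j\in I_n}s_j^2\to\infty$. Consequently there are $j(n)\in I_n$ with $D_{j(n)}/s_{j(n)}^2\to0$.

Demicompactness and the gauge property give $\operatorname{dist}(x_{j(n)},\Omega)\to0$. By (3.2),
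$$\operatorname{dist}(x_{m+1},\Omega)\le\operatorname{dist}(x_m,\Omega)+M\alpha_m,$$
so $\limsup\operatorname{dist}(x_n,\Omega)\le2M\varepsilon$. Hence $\operatorname{dist}(x_n,\Omega)\to0$, and $w\in\Omega$.

*Under (c)*, put $\theta_j=D_j+G_j(c)$. For $\eta>0$, let $B_l(\eta)=\{j\in J_l:\theta_j>\eta\}$. By (3.6),
$$s(B_l(\eta))\le M/\eta .$$
Call the maximal blocks contained in $B_l(\eta)$ *runs*. Let $\omega_l(\eta)$ be the largest $\alpha$-sum of a run, or $0$ if there is none. Lemma 1.3(b) gives $\omega_l(\eta)\to0$ for each fixed $\eta$. Choose $\eta_l\to0$ so slowly that $\omega_l(\eta_l)/\eta_l\to0$, and write $B_l$, $\omega_l$ for the corresponding objects.

If $J_l$ ends with a run, delete that run from $J_l$. This changes neither $\delta$ nor $w$. For $j\in J_l$, let $j'$ be the first index $\ge j$ in $J_l\setminus B_l$. Along a subsequence, $\sum\beta_jx_{j'}\rightharpoonup w'$. Since $\theta_{j'}\le\eta_l$, (3.8) gives $w'\in\Omega$.

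If $j\le m<j'$, then $j$ and $m$ lie in the same run. Hence, for every nonnegative sequence $b$,
$$\sum_{j\in J_l}\beta_j\sum_{m=j}^{j'-1}b_m\le\frac{\omega_l}{\alpha(J_l)}\,b(B_l).$$
The right side tends to $0$ for $b_m=\alpha_m+s_m$ and, by (3.7), for $b_m=|\Delta_m(w')|$. Using (3.5) at $w\in F(S)$, we obtain
$$\limsup_l\sum_j\beta_j\big(\|x_{j'}-w\|^2-\|x_j-w\|^2\big)\le0,$$
$$\lim_l\sum_j\beta_j\big(\|x_{j'}-w'\|^2-\|x_j-w'\|^2\big)=0 .$$
The first sum minus the second equals $2\sum\beta_j\langle x_{j'}-x_j,w'-w\rangle$, which tends to $2\|w'-w\|^2$. Therefore $w=w'\in\Omega$.

**Step 7: Proof of (3.9) in case (II).**

If $\gamma=0$, then $r(J_l)\to0$. By (3.3) and (2.2), $\limsup E(J_l)\le\delta\langle v,w-c\rangle\le0$.

Let $\gamma>0$, and put $\beta'_j=r_j/r(J_l)$. By (3.1), $r(J_l)\to\gamma\delta$ and $\max_j\beta_j'\to0$. Thus $\sum\beta_j'D_j\to0$. Along a subsequence, by (3.8),
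$$\sum_j\beta_j'x_j\rightharpoonup w'\in F(S),\qquad \sum_j\beta'_ju_j^i\rightharpoonup w'\quad(1\le i\le k).$$

We show that $w'=w$. Applying (3.1) to initial segments of $J_l$ shows that the partial sums of $\beta_j-\beta'_j$ tend to $0$ uniformly. The bounded sequence $h_j=\langle x_j,w-w'\rangle$ satisfies
$$2(h_{j+1}-h_j)=\Delta_j(w')-\Delta_j(w).$$
By (3.7), its variation on $J_l$ is bounded uniformly in $l$. Summation by parts gives
$$\|w-w'\|^2=\lim_l\sum_j(\beta_j-\beta_j')h_j=0 .$$

Now (3.3), Jensen's inequality and weak lower semicontinuity yield $\liminf\sum\beta'_jG_j(c)\ge\bar f(c,w)$. Hence, by (2.2),
$$\limsup_lE(J_l)\le\delta\big(\langle v,w-c\rangle-\lambda\gamma\bar f(c,w)\big)\le0 .$$
This proves (3.9) and the theorem. □

### Proof of Theorem 2.2

All the sufficiency statements follow from Theorem 2.1. For necessity we use only problems with $\dim H\le2$, where every $S$ is demicompact.

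**Step 1: Consequences of Example A.**

By Lemma 2.1, convergence in Example A(1) forces $\Lambda_1$ to exist, and convergence to the point of $\Omega$ forces $\Lambda_1=\infty$. That example satisfies (A5), so (ii) follows. Example A(2) gives the same conclusions for $\Lambda_2$, which proves the second assertion of (i).

**Step 2: Proof of (iii).**

By Step 1, $\Lambda_1$ exists. Take $K=\mathbb R$, $f_i(x,y)=y-x$, $S=I$ and $g\equiv0$. Then
$$x_{n+1}-x_n=-\alpha_nx_n-\lambda(1-\alpha_n)r_n .$$
If $\{x_n\}$ converges, then $r(W(n,1))$ is bounded. Hence $\Lambda_1<\infty$.

**Step 3: Proof of the first assertion of (i).**

Suppose that $\{x_n\}$ converges for every solvable problem with $\dim H\le2$. By Step 1, both densities exist. Assume, for a contradiction, that $\Lambda_1=\infty$ and $\Lambda_2<\infty$. Then $r_n\to0$, and the limit in Example A(2) is $(t,0)$ with $t>0$.

Let $\Psi$ be the set of bounded nonexpansive functions $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. It is complete in the uniform metric. In Example A(2), replace $S$ by
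$$S_\psi(\xi,\eta)=(\xi,\psi(\eta)).$$
We still have $\Omega=\{0\}$, so the iterates $x_n(\psi)$ have a limit $X(\psi)$. Each $x_n(\cdot)$ is continuous, because
$$\|x_{n+1}(\psi)-x_{n+1}(\psi')\|\le\|x_n(\psi)-x_n(\psi')\|+\|\psi-\psi'\|_\infty .$$
By Baire's theorem, a pointwise limit of continuous maps from a nonempty complete metric space to $\mathbb R^2$ has a point of continuity. We show that $X$ has none.

Let $\psi\in\Psi$ and $\varepsilon>0$, and let $\pi$ be the projection of $\mathbb R$ onto $[-\varepsilon,\varepsilon]$. Define
$$\psi_0(\eta)=\psi(\eta-\pi\eta),\qquad \psi_1(\eta)=\psi_0(\eta)+\pi\eta .$$
Both functions are nonexpansive on each of the three closed intervals determined by $\pm\varepsilon$, so both belong to $\Psi$. They lie within $2\varepsilon$ of $\psi$. For either of them, $r_n\to0$ implies that $z_n$ has the same limit as $x_n$.

For $\psi_0$, passing to the limit in (1.1) shows that $X(\psi_0)$ is fixed by $S_{\psi_0}$. Since $|\psi_0(\eta)|\le(|\eta|-\varepsilon)^+$, its second coordinate is $0$. For large $n$, the mapping $S_{\psi_0}$ therefore acts on $z_n$ as the projection of Example A(2). It follows that
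$$\|x_{n+1}-(t_{n+1},0)\|\le(1-\alpha_n)\|x_n-(t_n,0)\|$$
for large $n$. Hence $X(\psi_0)=(t,0)$.

For $\psi_1$, the set $F(S_{\psi_1})$ contains a neighbourhood of $0$. If $X(\psi_1)\neq0$, choose $p$ in that neighbourhood with $\langle Rp,X(\psi_1)\rangle>0$. Then $G_n(p)=\langle Rp,z_n\rangle$ has a positive limit. Inequality (3.4), which requires only boundedness of the iterates, shows that $r(W(n,1))$ is bounded. This contradicts $\Lambda_1=\infty$. Hence $X(\psi_1)=0$.

Thus $X$ takes both values $0$ and $(t,0)$ in every nonempty open subset of $\Psi$, which is the required contradiction. □

## 4 Further remarks

**Remark 4.1.** Demicompactness cannot be dropped from Theorem 2.1(I)(b). For every $k$ and $\lambda$, there are sequences satisfying (D1) and $\Lambda_2=\infty$, and a solvable problem in $\ell^2$, for which $\{x_n\}$ does not even converge weakly. So the validity of the conclusion of He and Du cannot be decided by finite-dimensional problems.

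*The problem.* Let $K=H=\mathbb Rw\oplus H_1\oplus H_2\oplus\cdots$ with $\|w\|=1$. Identify $\mathbb Rw\oplus H_j$ isometrically with the real Hilbert space $\mathbb C^{L_j}$, so that $w=L_j^{-1/2}(1,\dots,1)$. On this subspace, let $A_j$ multiply the $m$-th coordinate by $\sqrt{-1}\,m\varepsilon_j/L_j$, where $0<\varepsilon_j\le2^{-j}$. On its orthogonal complement, let $A_j=0$. Then $A_j$ is skew, $\|A_j\|=\varepsilon_j$, and $0\ne A_jw\in H_j$.

Put $A=\sum A_j$ and $f_i(x,y)=\langle Ax,y-x\rangle$. Let $S$ be linear, with $Sw=w$ and $S=(1-d_j)I$ on $H_j$, where $0<d_j<1$. Let $g\equiv w$ and $x_1=w$. Since $F(S)=\mathbb Rw$ and $Aw\ne0$, we have $\Omega=\{0\}$.

*The parameters.* We proceed in stages. At stage $j$ we choose $\varepsilon=\varepsilon_j$ and $L=L_j$, then an integer $P$, and finally $d_j$. Put $\tau_0=2\pi L/(\lambda\varepsilon)$, take $P>\max\{2L,\tau_0^2\}$, and let $r=\tau_0/P$. Thus $Pr^2<1$.

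The stage consists of $\lceil j/(Pr^2)\rceil$ cycles of $P$ steps, all with $r_n=r$. Set $\alpha_n=Pr^2/j$ at the last step of each cycle and $\alpha_n=r^3/j$ at the other steps. Over the stage, $\sum r_n^2\le j+1$ and $\sum\alpha_n\ge1$. Over each cycle,
$$\sum\alpha_n\le\frac2j\sum r_n^2<\frac2j .$$
Hence (D1) holds and $\Lambda_2=\infty$.

*An approximate orbit.* The curve $v(\tau)=\exp(-\lambda\tau A_j)w$ has period $\tau_0$, and
$$\varphi(\tau):=\langle v(\tau),w\rangle=\frac1L\sum_{m=1}^L\cos(2\pi m\tau/\tau_0).$$
Over the points $\tau=\nu r$ of one cycle, $\varphi$ has mean $0$ and mean square $1/(2L)$.

Let $A'=\sum_{i\le j}A_i$. Let $S'$ be the linear map that agrees with $S$ on $H_1\oplus\dots\oplus H_{j-1}$ and is the identity on the orthogonal complement. Put
$$a=\sum_{i<j}A_iw,\qquad b=\sum_{i<j}\frac{A_iw}{d_i},\qquad u=v-r\varphi b,\qquad \tilde x=v-r\varphi\,(b-a).$$
Direct computation gives
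$$S'u=\tilde x,\qquad (I+rA')u=\tilde x+rA_jv-r^2\varphi A'b .$$

Let $U'=(1-\lambda)I+\lambda S'(I+rA')^{-1}$. We have $\|(I+rA')^{-1}\|\le1$, $\|(I+rA')^{-1}-I\|\le r$ and $S'A_jv=A_jv$. Therefore
$$\|U'\tilde x-\tilde x+\lambda rA_jv\|\le r^2(\varepsilon+\|b\||\varphi|).$$
Taylor's formula then yields
$$\|U'\tilde x(\tau)-\tilde x(\tau+r)\|\le Cr^2(\varepsilon+|\varphi(\tau)|).$$
Here $C=2+\|b\|+\|b-a\|$ depends only on the earlier stages.

*The accumulated error.* In stage $j$ we have $x_{n+1}=\alpha_nw+(1-\alpha_n)Ux_n$, where $U$ is defined like $U'$ using $S$ and $A$. The map $U$ is nonexpansive, and
$$\|U-U'\|\le\sup_{i\ge j}d_i+\sum_{i>j}\varepsilon_i .$$
Also $\|\tilde x-v\|\le Cr$, and $v=w$ at the end of each cycle, which is where the large weights $\alpha_n$ act.

Let the stage start at $n_j$ and have $N_j$ steps. Adding the one-step errors gives, for $0\le\nu\le N_j$,
$$\|x_{n_j+\nu}-v(\nu r)\|\le\|x_{n_j}-w\|+C\big[(j+1)(\varepsilon+L^{-1/2})+8r\big]+N_j(1+C)\|U-U'\| .$$
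Choose $\varepsilon$ small, $L$ large and then $P$ large, so that the middle term is at most $2^{-j-3}$. The last term is at most $2^{-j-3}$ if all later choices of $d_i$ $(i\ge j)$ and $\varepsilon_i$ $(i>j)$ are small enough. Each choice is subject to only finitely many such upper bounds.

By induction, $\|x_{n_j+\nu}-v(\nu r)\|\le1/4$ in every stage. So each stage contains an index with $\langle x_n,w\rangle\ge3/4$ and an index with $\langle x_n,w\rangle\le1/4$. □

**Remark 4.2.** Condition (D1) is necessary for the conclusion of He and Du, by Halpern's argument [16]. Take $K=\mathbb R$, $f_i=0$ and $x_1=1$. For $S=I$ and $g\equiv0$ we get $x_{n+1}=\prod_{j\le n}(1-\alpha_j)$. For $S\equiv0$ and $g\equiv1$ we get $x_{n+1}\ge\alpha_n$. In both cases $c=0$.

**Remark 4.3.** The two regimes can select unrelated points. In Example A(2), $\bar f$ vanishes on $F(S)\times F(S)$. Hence $c_\gamma=(1,0)$ for every finite $\gamma$, although $\Omega=\{0\}$.

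## 5 Conclusion

Under (D1), condition (D2) in the theorem of He and Du can be replaced by $\alpha_n/r_n^2\to0$, and the exponent $2$ is sharp. The exact replacement is $\Lambda_2=\infty$ for the class of problems with $S$ demicompact, and $\Lambda_1=\infty$ for the class satisfying (A5). The condition $\Lambda_1<\infty$ characterizes a second regime, in which the iteration converges strongly whenever $S$ has a fixed point. If neither $\Lambda_2=\infty$ nor $\Lambda_1<\infty$ holds, it diverges for some solvable problem of dimension at most two.

One case is not characterized here. For the class of all solvable problems in infinite dimensions, when $\alpha_n/r_n^2$ has no limit, $\Lambda_2=\infty$ remains necessary for the conclusion of He and Du, but Remark 4.1 shows that it is not sufficient.

## References

1. He, Z, Du, W-S: Strong convergence theorems for equilibrium problems and fixed point problems: A new iterative method, some comments and applications. Fixed Point Theory Appl. **2011**, 33 (2011)
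2. Bruck, RE: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J Funct Anal. **18**, 15–26 (1975)
3. Wang, F, Cui, H: On the contraction-proximal point algorithms with multi-parameters. J Glob Optim. **54**, 485–491 (2012)
4. Aoyama, K, Toyoda, M: Approximation of zeros of accretive operators in a Banach space. Israel J Math. **220**, 803–816 (2017)
5. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
6. Firmino, P, Leuştean, L: Quantitative results on a generalized viscosity approximation method. arXiv:2512.09968 (2025)
7. Brézis, H, Lions, P-L: Produits infinis de résolvantes. Israel J Math. **29**, 329–345 (1978)
8. Cominetti, R, Peypouquet, J, Sorin, S: Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. J Differ Equ. **245**, 3753–3763 (2008)
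9. Passty, GB: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J Math Anal Appl. **72**, 383–390 (1979)
10. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier, Amsterdam (2001)
11. Attouch, H, Czarnecki, M-O, Peypouquet, J: Prox-penalization and splitting methods for constrained variational problems. SIAM J Optim. **21**, 149–173 (2011)
12. Kushner, HJ, Clark, DS: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer, New York (1978)
13. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
14. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math Stud. **63**, 123–145 (1994)
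15. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J Nonlinear Convex Anal. **6**, 117–136 (2005)
16. Halpern, B: Fixed points of nonexpanding maps. Bull Am Math Soc. **73**, 957–961 (1967)
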